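# A Short Proof of the Concavity Conditions for the Sum-Rate Function in OFDM Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chi, Kim, Ha, and Lee showed that the sum rate of $K$ links sharing $N$ orthogonal subcarriers is concave in the transmit powers if the channel gains satisfy certain inequalities throughout a box of $2KN$ auxiliary parameters. This letter gives a short, self-contained proof for all $K$ and $N$, using the one-variable second-derivative test and the discriminant of a quadratic. The proof needs the inequalities at just one corner of the box. For every $K\ge3$, an example shows that this hypothesis is strictly weaker than the original one.**

***Index Terms*—OFDM, power allocation, sum-rate function, concavity.**

## I. Introduction

Wireless links that occupy the same band interfere, so a link that raises its power improves its own rate at the expense of the others. Choosing the powers to maximize the total rate is therefore a non-convex problem in general. It is useful to recognize the channels for which the total rate is concave, since any locally optimal allocation is then globally optimal.

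Earlier work treats the non-convexity in several ways. In [1], each user repeatedly water-fills against the current interference. In [2], the problem is proved NP-hard, and frequency division is shown to be optimal under sufficiently strong interference. The work in [3] gives channel conditions under which a certified optimum can be computed in polynomial time. Sufficient conditions for concavity itself are obtained in [4] from diagonal dominance of the Hessian.

The subject of this letter is a different set of sufficient conditions, due to Chi, Kim, Ha, and Lee [5, Theorems 1 and 2]. Their proof, the only earlier one known to us, reduces concavity to midpoint concavity and then applies the multivariate Taylor theorem, eight times in the case of two users. The unknown intermediate points give rise to auxiliary parameters, and the conditions are imposed over the whole range of these parameters.

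We start instead from the fact that the second derivative of each user's rate along a line is a difference of two weighted squares. We bound the two weights *before* expanding the squares. The worst case is then evident: it pairs the least interference with the greatest received power. This proves the theorems of [5] in full, while using their hypothesis at a single value of the parameters. The entire argument is in Appendix A.

## II. System Model and Problem Description

We use the model and notation of [5]. There are $K$ users and $N$ orthogonal subcarriers. On subcarrier $n$, transmitter $k$ uses power $p_k^n$, the gain from transmitter $l$ to receiver $k$ is $g_{lk}^n\ge0$, and the noise power at receiver $k$ is $\eta_k^n>0$. Assume $g_{kk}^n>0$, and put $\alpha_{lk}^n=g_{lk}^n/g_{kk}^n$ and $\sigma_k^n=\eta_k^n/g_{kk}^n$. In particular, $\alpha_{kk}^n=1$. The sum rate, in nats, is

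$$R(p)=\sum_{n=1}^N\sum_{k=1}^K\log\left(1+\frac{p_k^n}{\sigma_k^n+\sum_{l\ne k}\alpha_{lk}^np_l^n}\right).\tag{1}$$

It is to be maximized over nonnegative powers with $\sum_np_k^n\le P_k^{\max}$ for each $k$. These allocations form a convex subset of

$$\mathcal P=\{p:\ 0\le p_k^n\le P_k^{\max}\ \text{ for all }k,n\},$$

so it is enough to establish concavity on $\mathcal P$.

## III. Channel Gain Conditions for Concavity

### A. Two Users and One Subcarrier

Let $K=2$ and $N=1$, and suppress the subcarrier index. Fix the four numbers

$$a_1=\frac{2}{(\sigma_1+P_1^{\max}+\alpha_{21}P_2^{\max})^2},\qquad b_1=\frac2{\sigma_1^2},$$

$$a_2=\frac{2}{(\sigma_2+P_2^{\max}+\alpha_{12}P_1^{\max})^2},\qquad b_2=\frac2{\sigma_2^2},$$

and consider the following inequalities from [5]:

i) $\alpha_{12}^2(b_2-a_2)<a_1$;

ii) $\alpha_{21}^2(b_1-a_1)<a_2$;

iii) $(\alpha_{21}a_1+\alpha_{12}a_2)^2\le\{a_1-\alpha_{12}^2(b_2-a_2)\}\{a_2-\alpha_{21}^2(b_1-a_1)\}$.

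*Theorem 1:* If i), ii) and iii) hold for these four numbers, then $R$ is concave on $\mathcal P$.

*Proof:* This is the case $K=2$, $N=1$ of Theorem 2 below. ■

### B. K Users and N Subcarriers

In general, fix

$$a_k^n=\frac{2}{\left(\sigma_k^n+\sum_{l=1}^K\alpha_{lk}^nP_l^{\max}\right)^2},\qquad b_k^n=\frac2{(\sigma_k^n)^2},\tag{2}$$

and abbreviate

$$\begin{aligned}
M_{ll}^n&=-a_l^n+\sum_{k\ne l}(\alpha_{lk}^n)^2(b_k^n-a_k^n),\\
M_{lm}^n&=-\alpha_{ml}^na_l^n-\alpha_{lm}^na_m^n+\sum_{k\ne l,m}\alpha_{lk}^n\alpha_{mk}^n(b_k^n-a_k^n)\qquad(l<m).
\end{aligned}\tag{3}$$

The inequalities of [5] then read

iv) $M_{ll}^n<0$ for all $l$ and $n$;

v) $(K-1)^2(M_{lm}^n)^2\le M_{ll}^nM_{mm}^n$ for all $l<m$ and all $n$.

*Theorem 2:* If iv) and v) hold for the numbers (2), then $R$ is concave on $\mathcal P$.

*Proof:* See Appendix A. ■

Theorem 2 of [5] assumes iv) and v) for *all* parameters in the box

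$$\frac{2}{\left(\sigma_k^n+\sum_l\alpha_{lk}^nP_l^{\max}\right)^2}\le a_k^n\le\frac2{(\sigma_k^n)^2},\qquad
\frac{2}{\left(\sigma_k^n+\sum_{l\ne k}\alpha_{lk}^nP_l^{\max}\right)^2}\le b_k^n\le\frac2{(\sigma_k^n)^2}.\tag{4}$$

Since (2) is a corner of this box, that theorem follows at once, as does its two-user case [5, Theorem 1].

The quadratic form in our proof is due to Chi *et al.* For two users it is, up to a constant factor, equation (11) of [5]. Their general proof is deferred to an extended version that we have not seen. Condition v) is visibly a discriminant condition on pairs of users, however, so we credit the final step of Appendix A to them as well. Our contribution is the direct passage to this form at the fixed corner (2). It removes the midpoint-concavity theorem, the Taylor expansions, their intermediate points, and the quantifier over (4).

Differentiating along a line is a standard device. In [6, Appendix F], it is used to show that a related power control objective is convex for sufficiently small cross gains. The argument of [4], as described in [5], also uses second derivatives, but it forms the Hessian and invokes diagonal dominance. That criterion does not apply directly under iv) and v), as Example 2 shows. It can be made to apply under (4) by rescaling the Hessian separately at each power vector. Appendix A needs neither this rescaling nor any theorem on matrices.

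## IV. Examples

The following examples support the comparisons above and play no part in the proof. In both, $N=1$ and all cross gains vanish except $\alpha_{12}=\alpha>0$. For any positive parameters, (3) gives

$$M_{11}=-a_1+\alpha^2(b_2-a_2),\qquad M_{12}=-\alpha a_2,\qquad M_{ll}=-a_l\quad(l\ge2),$$

and the other coefficients are zero. Condition v) for users 1 and 2 becomes

$$\alpha^2\{K(K-2)a_2+b_2\}\le a_1.\tag{5}$$

This forces $M_{11}<0$, so (5) is equivalent to iv) and v) together.

*Example 1 (the corner hypothesis is strictly weaker):* Let $K\ge3$, and let $\sigma_k=1$ and $P_k^{\max}=K-1$ for all $k$. Over the box (4), the worst case of (5) is $a_1=2/K^2$ and $a_2=b_2=2$. The hypothesis of [5] thus holds exactly when

$$\alpha\le\frac1{K(K-1)}.$$

At the corner (2), we have $a_1=2/K^2$, $a_2\le2/K^2$ and $b_2=2$. The left side of (5) is then at most $4\alpha^2$, so Theorem 2 applies whenever

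$$\alpha\le\frac1{\sqrt2\,K}.$$

This range is larger by the factor $(K-1)/\sqrt2$. The corner condition is still not necessary. Here $R$ is $\log(1+p_1)-\log(1+\alpha p_1)$ plus concave terms, and hence is concave for every $\alpha\le1$.

*Example 2 (diagonal dominance can fail):* Let $K=2$, $\alpha=2$, $\sigma_1=1$, $\sigma_2=4$, and $P_1^{\max}=P_2^{\max}=1$. Throughout (4), we have $a_1\ge1/2$ and $b_2\le1/8$, so (5) holds on the whole box. Yet the second row of $-\nabla^2R(p)$ is $(2,\,1)/(4+2p_1+p_2)^2$, whose off-diagonal entry is twice its diagonal entry at every $p\in\mathcal P$.

## V. Conclusion and Future Work

The concavity theorem of Chi, Kim, Ha, and Lee follows from one bound on a second derivative and a discriminant test for each pair of users. Its inequalities need to be checked at only one explicit parameter vector. They remain conservative, as Example 1 shows, and a natural next step is to seek equally simple conditions that come closer to the exact concavity region.

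## Appendix A
## Proof of Theorem 2

A sum of concave functions is concave, so we treat one subcarrier and drop $n$. For $K=1$, the rate $\log(1+p_1/\sigma_1)$ is concave. Let $K\ge2$, and write

$$R=\sum_k(\log S_k-\log I_k),\qquad I_k=\sigma_k+\sum_{l\ne k}\alpha_{lk}p_l,\qquad S_k=I_k+p_k.$$

On $\mathcal P$, definition (2) gives $2/I_k^2\le b_k$ and $2/S_k^2\ge a_k$.

It suffices to show that $d^2R/dt^2\le0$ along every segment $p=q+tx$ in $\mathcal P$. On such a segment, $I_k$ and $S_k$ are positive affine functions of $t$, with slopes $y_k=\sum_{l\ne k}\alpha_{lk}x_l$ and $x_k+y_k$, respectively. Hence

$$\begin{aligned}
2\,\frac{d^2R}{dt^2}
&=\sum_k\left\{\frac{2}{I_k^2}\,y_k^2-\frac{2}{S_k^2}\,(x_k+y_k)^2\right\}\\
&\le\sum_k\left\{b_ky_k^2-a_k(x_k+y_k)^2\right\}\\
&=\sum_lM_{ll}x_l^2+2\sum_{l<m}M_{lm}x_lx_m\\
&=\frac1{K-1}\sum_{l<m}\left\{M_{ll}x_l^2+2(K-1)M_{lm}x_lx_m+M_{mm}x_m^2\right\}.
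\end{aligned}$$

For the third line, write the $k$th summand as $-a_kx_k^2-2a_kx_ky_k+(b_k-a_k)y_k^2$ and read off the coefficients (3). The fourth line holds because each user belongs to $K-1$ pairs.

Each quadratic in the last line has a negative leading coefficient by iv) and a nonpositive discriminant by v). Each is therefore nonpositive, and so $d^2R/dt^2\le0$. ■
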